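# Derived Cones in Multiobjective Optimization: The Number of Simultaneous Variations Needed for Almost All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breckner's multiplier rule for weak multiobjective problems requires that any $m+1$ vectors of a derived convex cone be realized by one family of variations, where $m$ is the dimension of the image space. We determine how far this number can be lowered if the rule need only hold for almost all right-hand sides of the $q$ equality constraints. For problems with $m_1$ objectives on a second countable space, $q$ vectors suffice outside a set which is countable if $m_1=1$ and has zero $(m_1-1)$-dimensional Hausdorff measure otherwise. For ordering cones with pointed closure, examples of any prescribed finite smoothness show that this is sharp. With $q+2$ objectives, $q$ vectors can be insufficient for every right-hand side. For $q\ge2$, $q-1$ vectors can be insufficient for almost every right-hand side. For global solutions of scalar problems with a continuous value function, we also find the exact Sobolev exponents for which fewer vectors suffice.

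**Keywords:** *Multiobjective optimization, multiplier rule, derived cone, exceptional set, Hausdorff dimension*

**AMS subject classification:** 90C29, 49K27, 90C31, 28A78

## 1. Introduction

We study the family of problems

$$(\mathrm{WMOP})_b\qquad \{f_1(x)\mid x\in X,\ f_2(x)\in K_2,\ f_3(x)=b\}\longrightarrow_{K_1}\max\ \text{weakly}.$$

Here $X$ is a subset of a topological space, $f=(f_1,f_2,f_3)$ maps $X$ into $R^m=R^{m_1}\times R^{m_2}\times R^q$, the convex cones $K_1$ and $K_2$ have interior points, and $b\in R^q$ is a parameter.

In the image space method of Hestenes [7, 8], the range of the derivative of $f$ at a solution $x_0$ is replaced by a derived convex cone $D\subseteq R^m$. Every finite tuple $(d^1,\dots,d^k)$ from $D$ has to be a *gradient*. Roughly speaking, this means that there are points $\omega(t)\in X$ with

$$f(\omega(t))=f(x_0)+t_1d^1+\dots+t_kd^k+o(\|t\|)\qquad(t\in R^k_+),$$

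the remainder being continuous. Building on Nieuwenhuis [11], Breckner [3: Theorem 4.1] obtained a multiplier for $D$ at local solutions of multiobjective problems, assuming only that all $(m+1)$-tuples are gradients in a one-sided sense.

Say that $D$ has *length* $k$ if all its $k$-tuples are gradients in Breckner's sense. Let $E_k(f)$ be the set of those $b$ for which, at some local solution to $(\mathrm{WMOP})_b$, some cone of length $k$ has no multiplier. Breckner's theorem says that $E_{m+1}(f)$ is empty. Counting the parameters in the usual fixed point argument shows that already $E_{q+1}(f)$ is empty, and we claim no novelty for this. Our subject is the size of $E_k(f)$ for $k\le q$. There are three results. The upper bounds in the first assume a second countable space, and all examples assume that the closure of $K_1$ contains no line.

1. The set $E_q(f)$ is countable if $m_1=1$, and it has zero $(m_1-1)$-dimensional Hausdorff measure if $m_1\ge2$. Not even measurability of $f$ is needed. The dimension $\min\{q,m_1-1\}$ is attained, and for $m_1\ge q+2$ one can have $E_q(f)=R^q$ (Theorems 4.1 and 5.2).

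2. If $q\ge2$, then $E_{q-1}(f)$ can contain almost every point of $R^q$, even for a single objective (Theorem 5.4).

3. Let $1\le k\le q-1$ and $1\le p<\infty$. Consider global solutions of scalar problems whose value function is continuous and belongs to $W^{1,p}_{\rm loc}$. Length $k$ suffices for almost every $b$ in all these problems if and only if $p>q-k$ or $k=q-1$ (Theorems 4.2 and 5.4).

Thus the least length which guarantees the rule almost everywhere is $q$ for at most $q+1$ objectives, and $q+1$ for more objectives. The examples in 1 and 2 can be chosen of class $C^s$ on a whole Euclidean space, for any finite $s$, with the dimension of that space depending on $s$.

The closest earlier example known to us is due to Bianchini and Kawski [1], who showed that two needle variations of an analytic control system need not be summable. The limits of the multiplier rule with respect to continuity and differentiability are discussed in [2, 6]. These works concern a single solution. The generic results of Spingarn and Rockafellar [14] and the Sard theorem of Ioffe [9] need smooth or tame data. We know of no published estimate of the exceptional right-hand sides in terms of the number of simultaneous variations.

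Several classical ideas enter the proofs. The decomposition in Theorem 4.1 is the one used for strict extrema and contingents [13: Chapter IX]. The Cantor sets in Theorem 5.2 follow Whitney [15], the smooth parametrization in Proposition 5.1 follows Kaufman [10], and Proposition 5.3 rests on a covering theorem of Ostrand [12].

## 2. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $B^k(z,r)$ for the closed Euclidean ball in $R^k$. We put $B^k_+(r)=B^k(0,r)\cap R^k_+$. Cones contain the origin, and $M^*$ is the dual cone of $M$. The positive integers are denoted by $\mathbb N$.

The $n$-dimensional Hausdorff outer measure is denoted by $\mathcal H^n$. Being regular, it is continuous along increasing sequences of arbitrary sets [4: Sections 1.1 and 2.1].

Three known results will be needed.

**Proposition 2.1.** *If $g:B^k(z,\delta)\to R^k$ is continuous and $\|g(x)-x\|\le\delta$ for all $x$, then $g$ takes the value $z$.*

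**Proposition 2.2.** *Let $\Omega$ be a metric space of covering dimension at most $k$, let $\mathcal W$ be an open cover of $\Omega$, and let $q\ge k+1$. Then there are families $\mathcal U_1,\dots,\mathcal U_q$, each consisting of pairwise disjoint open sets contained in members of $\mathcal W$, such that any $k+1$ of these families together cover $\Omega$.*

**Proposition 2.3.** *Let $O\subseteq R^q$ be open, $1\le p<\infty$ and $v\in W^{1,p}_{\rm loc}(O)$. For almost every $b\in O$ the functions*

$$v_h(z)=h^{-1}\big(v(b+hz)-v(b)\big)-\langle\nabla v(b),z\rangle$$

*tend to zero in $W^{1,p}$ on every ball as $h\downarrow0$.*

The first is Brouwer's theorem applied to $x\mapsto z+x-g(x)$. The second is contained in [12: Theorem 1]. The third combines $L^p$-differentiability [16: Section 3.4] with Lebesgue's differentiation theorem for $\nabla v$.

## 3. The perturbed problem and $K$-derived convex cones of length $k$

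Let $m_1,q\ge1$, $m_2\ge0$ and $m=m_1+m_2+q$. Let $X$ be a non-empty subset of a topological space $\mathcal X$, and let $f:X\to R^m$ be arbitrary. Let $K_i\subseteq R^{m_i}$ $(i=1,2)$ be convex cones with non-empty interior, with $K_2$ closed. Put $K=K_1\times K_2\times\{0\}$, and fix $e_i\in\operatorname{int}K_i$ such that

$$e_i+w\in K_i\quad\text{whenever }\|w\|\le1.\tag{3.1}$$

A point $x\in X$ is *feasible* for $(\mathrm{WMOP})_b$ if $f_2(x)\in K_2$ and $f_3(x)=b$. A feasible $x_0$ is a *solution* if no feasible $x$ satisfies $f_1(x)\in f_1(x_0)+\operatorname{int}K_1$. It is a *local solution* if some neighbourhood of $x_0$ contains no such $x$.

Following [3], a tuple $(d^1,\dots,d^k)$ in $R^m$ is a *$K$-gradient* of $f$ at $x_0\in X$ if there are $r>0$, $\omega:B^k_+(r)\to X$ and $\rho=(\rho_1,\rho_2,\rho_3):B^k_+(r)\to R^m$ with these properties:

(A) $f(\omega(t))-f(x_0)-\sum_jt_jd^j-\|t\|\rho(t)\in K$ for all $t$.

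(B) $\omega(0)=x_0$, and $\omega$ is continuous at $0$.

(C$_i$) For $i=1,2$ there is $y_i^0\in K_i$ such that, for each $\varepsilon>0$, we have $\rho_i(t)+\varepsilon y_i^0\in K_i$ for all sufficiently small $t$.

(C$_3$) $\rho_3$ is continuous and $\rho_3(0)=0$.

Let $k\in\mathbb N$. A convex cone $D\subseteq R^m$ is a *$K$-derived convex cone of length $k$* at $x_0$, briefly a *cone of length $k$*, if all $k$-tuples of its points are $K$-gradients of $f$ at $x_0$. A *multiplier* for $D$ is a vector $\lambda\in K_1^*\times K_2^*\times R^q$, $\lambda\ne0$, such that

$$\langle d,\lambda\rangle\le0\ \text{ for all }d\in D\qquad\text{and}\qquad\langle f_2(x_0),\lambda_2\rangle=0.$$

The sets $E_k(f)$ are defined as in Section 1. Setting the last parameter equal to zero shows that length $k+1$ implies length $k$. Hence $E_{k+1}(f)\subseteq E_k(f)$.

**Remark 3.1.** In [3] the third constraint is $f_3(x)\in K_3$, with $K_3$ a closed convex cone. Since $K_3$ has interior points in its linear hull, the component of $f_3$ in that hull can be joined to $f_2$. By [3: Remark 3.1], this preserves $K$-gradients. So the general problem reduces to ours, with $q$ the codimension of $K_3$.

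**Proposition 3.1.** *Let $x_0\in X$ satisfy $f_2(x_0)\in K_2$, and let $D$ be a cone of length $k$ at $x_0$ without a multiplier. Let $V$ be a neighbourhood of $x_0$, let $c>0$, and let $y^1,\dots,y^k\in R^q$. Then there are $r>0$, a map $\omega:B^k_+(r)\to X\cap V$ satisfying* (B)*, and a continuous map $\sigma:B^k_+(r)\to R^q$ with $\sigma(0)=0$, such that for all $t\ne0$*

$$f_1(\omega(t))\in f_1(x_0)+c\|t\|e_1+\operatorname{int}K_1,\tag{3.2}$$

$$f_2(\omega(t))\in\|t\|e_2+K_2,\tag{3.3}$$

$$f_3(\omega(t))=f_3(x_0)+\sum_jt_jy^j+\|t\|\sigma(t).\tag{3.4}$$

**Proof.** Consider the convex cone $Q=D-K+R_+(0,f_2(x_0),0)$. If $Q\ne R^m$, then some $\lambda\ne0$ is non-positive on $Q$. This $\lambda$ is non-positive on $D$, belongs to $K^*$, and satisfies $\langle f_2(x_0),\lambda_2\rangle\le0$. As $f_2(x_0)\in K_2$, it is a multiplier. Therefore $Q=R^m$, and there are $d^j\in D$ and $\alpha_j\ge0$ with

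$$d^j+\alpha_j(0,f_2(x_0),0)\in\big((c+2)e_1,\,2e_2,\,y^j\big)+K\qquad(j=1,\dots,k).$$

Take $r,\omega,\rho$ belonging to $(d^1,\dots,d^k)$, and put $\sigma=\rho_3$. Then (3.4) holds. By (B), (C$_1$), (C$_2$) and (3.1), we can decrease $r$ so that

$$\omega(t)\in V,\qquad\sum_j\alpha_jt_j\le1,\qquad\rho_i(t)+e_i\in K_i\quad(i=1,2)$$

on $B^k_+(r)$. With $T=\sum_jt_j$, condition (A) gives

$$f_1(\omega(t))\in f_1(x_0)+\big((c+2)T-\|t\|\big)e_1+K_1,$$

$$f_2(\omega(t))\in\Big(1-\sum_j\alpha_jt_j\Big)f_2(x_0)+(2T-\|t\|)e_2+K_2.$$

Since $T\ge\|t\|$, these relations imply (3.2) and (3.3). ∎

**Corollary 3.2.** *The set $E_{q+1}(f)$ is empty.*

**Proof.** Suppose that a cone of length $q+1$ at a feasible point $x_0$ has no multiplier, and let $V$ be any neighbourhood of $x_0$. Apply Proposition 3.1 with $c=1$ to the standard basis $y^1,\dots,y^q$ and to $y^{q+1}=-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. For small $h>0$, Proposition 2.1 yields $z\in B^q(\mathbf 1,1)$ with

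$$z+\|(z,1)\|\,\sigma(hz,h)=\mathbf 1.$$

By (3.3) and (3.4), the point $\omega(hz,h)\in V$ is feasible. Hence (3.2) shows that $x_0$ is not a local solution. ∎

With one parameter fewer, we can still reach all nearby right-hand sides other than $f_3(x_0)$.

**Corollary 3.3.** *Let $x_0,D,V,c$ be as in Proposition 3.1, with $k=q$. Then there is $r>0$ such that, for every $y\in R^q$ with $0<\|y\|\le r$, some $x\in X\cap V$ satisfies*

$$f_1(x)\in f_1(x_0)+c\|y\|e_1+\operatorname{int}K_1,\qquad f_2(x)\in K_2,\qquad f_3(x)=f_3(x_0)+y.\tag{3.5}$$

**Proof.** Put $z^0=q^{-1/2}\mathbf 1$ and $\delta=1/(4\sqrt q)$. The ball $Z=B^q(z^0,2\delta)$ lies in $R^q_+$, and $\|z\|\ge1/2$ on $Z$.

Given a unit vector $\theta$, choose an orthogonal matrix $S$ with $Sz^0=\theta$. Apply Proposition 3.1 to the columns of $S$, with $2c$ in place of $c$. There is $h_\theta>0$ such that, for $0<h\le h_\theta$, the map

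$$g_h(z)=z+\|z\|S^{-1}\sigma(hz)$$

is defined on $Z$ and moves no point by more than $\delta$.

Let $\theta'$ be a unit vector with $\|\theta'-\theta\|<\delta$. Proposition 2.1, applied on $B^q(S^{-1}\theta',\delta)\subseteq Z$, gives $z$ with $Sg_h(z)=\theta'$. Since $2c\|hz\|\ge ch$, the point $x=\omega(hz)$ satisfies (3.5) for $y=h\theta'$. Finally, cover the unit sphere by finitely many of the sets $\{\theta'\mid\|\theta'-\theta\|<\delta\}$, and let $r$ be the least of the corresponding $h_\theta$. ∎

## 4. The multiplier rule for almost all right-hand sides

We retain the assumptions of Section 3.

**Theorem 4.1.** *Let $\mathcal X$ have a countable base.*

(i) *If $m_1=1$, then $E_q(f)$ is at most countable.*

(ii) *If $m_1\ge2$, then $\mathcal H^{m_1-1}(E_q(f))=0$.*

*In particular, $E_q(f)$ has Lebesgue measure zero if $m_1\le q+1$.*

**Proof.** Put $n=m_1-1$, and let $\pi$ be the orthogonal projection of $R^{m_1}$ onto the $n$-dimensional space $e_1^\perp$.

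For a member $V$ of the base, let $M_V$ consist of all $x\in X\cap V$ with the following properties:

- $f_2(x)\in K_2$;
- no $x''\in V$ which is feasible for $b=f_3(x)$ satisfies $f_1(x'')\in f_1(x)+\operatorname{int}K_1$;
- some cone of length $q$ at $x$ has no multiplier.

Then $E_q(f)=\bigcup_Vf_3(M_V)$, so we may fix $V$. For $c,i\in\mathbb N$, let $M(c,i)$ be the set of points of $M_V$ at which the conclusion of Corollary 3.3 holds with $V$, $c$ and $r=1/i$. For fixed $c$, these sets increase with $i$ and exhaust $M_V$.

We claim that, if $x,x'\in M(c,i)$ and $0<\|f_3(x)-f_3(x')\|\le1/i$, then

$$c\,\|f_3(x)-f_3(x')\|<\|\pi f_1(x)-\pi f_1(x')\|.\tag{4.1}$$

Write $f_1(x)-f_1(x')=w+\beta e_1$ with $w\perp e_1$. By symmetry we may assume $\beta\ge0$. Put $y=f_3(x')-f_3(x)$. Property (3.5) at $x$ gives a point $x''\in V$, feasible for $b=f_3(x')$, such that

$$f_1(x'')\in f_1(x')+\beta e_1+\big(w+c\|y\|e_1\big)+\operatorname{int}K_1.$$

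If $\|w\|\le c\|y\|$, then the term in parentheses belongs to $K_1$ by (3.1). This contradicts $x'\in M_V$, and (4.1) follows.

If $n=0$, then $\pi=0$. By (4.1), distinct points of $f_3(M(1,i))$ are more than $1/i$ apart. Each of these sets is therefore countable, which proves (i).

Now let $n\ge1$. The set $M_V$ is a countable union of sets $P$ for which $f_1(P)$ is bounded and, for some $i_0$,

$$P\subseteq M(1,i_0),\qquad\operatorname{diam}f_3(P)\le1/i_0.$$

Fix such a $P$ and put $A=\pi f_1(P)$. Then $\mathcal H^n(A)<\infty$. By (4.1) with $c=1$, the formula

$$\psi(\pi f_1(x))=f_3(x)\qquad(x\in P)$$

defines a $1$-Lipschitz map of $A$ onto $f_3(P)$.

Fix $c$ and put $A_i=\pi f_1(P\cap M(c,i))$. If $a,a'\in A_i$ and $\|a-a'\|\le1/i$, then $\|\psi(a)-\psi(a')\|\le1/i$. Hence (4.1) improves the Lipschitz estimate to $\|\psi(a)-\psi(a')\|\le\|a-a'\|/c$. Using covers of $A_i$ by sets of diameter at most $1/i$, we obtain

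$$\mathcal H^n(\psi(A_i))\le c^{-n}\mathcal H^n(A).$$

The sets $\psi(A_i)$ increase to $f_3(P)$. Letting first $i\to\infty$ and then $c\to\infty$, we get $\mathcal H^n(f_3(P))=0$. This proves (ii). ∎

**Remark 4.1.** If only global solutions are considered, no topological assumption is needed, because $X$ can be given the indiscrete topology.

For $m_1=1$ and $K_1=R_+$, define the *value function*

$$v(b)=\sup\{f_1(x)\mid x\in X,\ f_2(x)\in K_2,\ f_3(x)=b\}.$$

Some regularity of $v$ permits still shorter tuples.

**Theorem 4.2.** *Let $m_1=1$, $K_1=R_+$, $1\le k\le q-1$ and $1\le p<\infty$, and assume that $p>q-k$ or $k=q-1$. Suppose that $v$ is finite and continuous on an open set $O\subseteq R^q$, and that $v\in W^{1,p}_{\rm loc}(O)$. Then, for almost every $b\in O$, every cone of length $k$ at every solution to $(\mathrm{WMOP})_b$ has a multiplier.*

**Proof.** Let $b$ be a point as in Proposition 2.3. Suppose that some cone of length $k$ at a solution $x_0$ has no multiplier. Apply Proposition 3.1 with $e_1=1$, $c=2\|\nabla v(b)\|+1$ and the first $k$ standard basis vectors of $R^q$.

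Put $z^0=(3,\dots,3)\in R^k$ and $Z=B^k(z^0,2)$. Then $Z\subseteq R^k_+$ and $\|z\|\ge1$ on $Z$. For small $h>0$, the map

$$g_h(z)=(z,0)+\|z\|\sigma(hz)\in R^k\times R^{q-k}\qquad(z\in Z)$$

satisfies $\|g_h(z)-(z,0)\|\le1$, and so $\|g_h(z)\|\le2\|z\|$. The point $\omega(hz)$ is feasible for the right-hand side $b+hg_h(z)$. Since $f_1(x_0)=v(b)$, relation (3.2) yields

$$v_h(g_h(z))\ge c\|z\|-2\|\nabla v(b)\|\,\|z\|\ge1.$$

Let $z'\in B^k(z^0,1)$. Apply Proposition 2.1 on $B^k(z',1)$ to the first $k$ components of $g_h$. We find $z\in Z$ such that $g_h(z)=(z',z'')$ with $\|z''\|\le1$. Thus

$$\max_{\|z''\|\le1}v_h(z',z'')\ge1\qquad\text{for all }z'\in B^k(z^0,1).\tag{4.2}$$

For almost every $z'$, the continuous function $v_h(z',\cdot)$ belongs to $W^{1,p}$ on the unit ball of $R^{q-k}$. Because $p>q-k$ or $q-k=1$, this space embeds continuously into $L^\infty$. By (4.2), the $W^{1,p}$-norms of these functions are bounded below by a positive constant independent of $z'$ and $h$. Integrating their $p$-th powers over $z'$, we contradict Proposition 2.3. ∎

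**Remark 4.2.** If $X$ is open in $\mathcal X=R^N$ and $f\in C^\infty$, then even $E_1(f)$ is a null set. Indeed, let $x_0$ be feasible for a regular value $b$ of $f_3$, and suppose that a cone of length $1$ at $x_0$ has no multiplier. Proposition 3.1 with $y^1=0$ gives $f_3(\omega(t))=b+o(t)$. By the implicit function theorem, a displacement of $\omega(t)$ of size $o(t)$ restores the equation $f_3=b$. By (3.1)–(3.3), $x_0$ is then not a local solution. It remains to apply Sard's theorem. So the finite smoothness in the next section cannot be replaced by $C^\infty$ in the examples of positive measure.

## 5. The counterexamples

From now on the closure of $K_1$ contains no line, and $n=m_1-1$. Some linear functional is then at least a positive multiple of the norm on $K_1$. After a linear change of coordinates we may therefore assume that

$$\operatorname{int}K_1\subseteq\{(h,a)\in R\times R^n\mid h>\|a\|\}.\tag{5.1}$$

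We write the points of $R^m$ as $(h,u)$, where $u=(a,z,y)\in R^n\times R^{m_2}\times R^q$. A linear map $A:R^k\to R^m$ has corresponding components $A_h,A_a,A_z,A_y$.

Call $x_0\in X$ *$k$-free* if, for every linear $A:R^k\to R^m$, there are $r>0$ and $\omega:B^k_+(r)\to X$ satisfying (B) such that $f\circ\omega$ is continuous and

$$f(\omega(t))=f(x_0)+At+o(\|t\|).$$

At such a point all $k$-tuples are gradients in the two-sided sense of Hestenes, and hence $K$-gradients (see [3: proof of Corollary 3.2]). So $R^m$ itself is a cone of length $k$, and it has no multiplier. Let $E_k^0(f)$ be the set of those $b$ for which $(\mathrm{WMOP})_b$ has a $k$-free global solution. Then $E^0_k(f)\subseteq E_k(f)$.

Each example will first be built for the identity map on a hypograph

$$Y_v=\{(h,u)\in R^m\mid h\le v(u)\}.$$

The next proposition transfers it to a smooth map on a whole Euclidean space.

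**Proposition 5.1.** *Let $s\in\mathbb N$, and let $v:R^{m-1}\to[0,H]$ satisfy $|v(u)-v(u')|\le H\|u-u'\|_\infty^{1/2}$. Then there are $N\in\mathbb N$ and $f\in C^s(R^N,R^m)$ with $f(R^N)=Y_v$ and the following property. For every $u$, the map $f$ has a right inverse $\psi:Y_v\to R^N$ which is continuous at $w=(v(u),u)$.*

*Consequently, if $w$ is a $k$-free solution for the identity on $Y_v$, then $\psi(w)$ is a $k$-free solution for $f$, with the same right-hand side.*

**Proof.** Choose an integer $J$ with $\sqrt J>10^s$. Put $I=\{-J,\dots,J\}^{m-1}$ and $N=|I|+1$. A *word of level* $l\ge0$ is a sequence $\beta=(c_0,\dots,c_l)$ with $c_0\in\mathbb Z^{m-1}$ and $c_1,\dots,c_l\in I$. Define

$$u_\beta=\sum_{i=0}^lJ^{-i}c_i,\qquad w_\beta=\big(v(u_\beta)-HJ^{(1-l)/2},\,u_\beta\big).$$

For $l\ge1$, let $\beta^-$ be $\beta$ without its last entry. For $l=0$, put $w_{\beta^-}=0$.

The segment $[w_{\beta^-},w_\beta]$ lies in $Y_v$. For $l=0$, this holds because its first coordinate is non-positive. For $l\ge1$, we have $\|u_\beta-u_{\beta^-}\|_\infty\le J^{1-l}$. Hence on $[u_{\beta^-},u_\beta]$ the function $v$ is at least

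$$\max\{v(u_\beta),v(u_{\beta^-})\}-HJ^{(1-l)/2},$$

which bounds the first coordinates of both endpoints from above. Moreover, $\|w_\beta-w_{\beta^-}\|\le CJ^{-l/2}$ for $l\ge1$, with $C$ independent of $\beta$.

Let $(\epsilon^c)_{c\in I}$ be an orthonormal basis of $R^{N-1}$. To the words of level $0$ assign points $\xi_\beta\in R^{N-1}$ at mutual distances at least $3$. For $\beta$ of level $l$ put

$$\xi_{(\beta,c)}=\xi_\beta+\tfrac14\,10^{-l}\epsilon^c,\qquad B_\beta=B^{N-1}(\xi_\beta,10^{-l}).$$

The balls $B_{(\beta,c)}$ $(c\in I)$ are pairwise disjoint and lie in $B^{N-1}(\xi_\beta,10^{-l}/2)$. Take a $C^\infty$ function $\chi$ with values in $[0,1]$, supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Set

$$\Phi(\xi)=\sum_{l\ge0}\ \sum_{\beta\text{ of level }l}\chi\big(10^l(\xi-\xi_\beta)\big)\,(w_\beta-w_{\beta^-}).$$

At each level the supports are disjoint and form a locally finite family. For $l\ge1$, the derivatives of orders $0,\dots,s$ of the inner sum are bounded by a constant times $(10^s/\sqrt J)^l$. Hence $\Phi\in C^s$.

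If $\xi$ lies in no ball, then $\Phi(\xi)=0$. If $B_\beta$ is the smallest ball containing $\xi$, the sum telescopes to a point of $[w_{\beta^-},w_\beta]$. If $\xi$ is the common point of the balls belonging to an infinite sequence $(c_0,c_1,\dots)$, then

$$\Phi(\xi)=(v(u),u),\qquad u=\sum_{i\ge0}J^{-i}c_i.\tag{5.2}$$

Therefore $f(\xi,\eta)=\Phi(\xi)-(\eta^2,0)$ maps $R^{N-1}\times R$ into $Y_v$.

Suppose that $\beta$ has level $l$ and $\|u-u_\beta\|_\infty\le\frac34J^{-l}$. Rounding $J^{l+1}(u-u_\beta)$ to a nearest integer vector gives $c\in I$ with $\|u-u_{(\beta,c)}\|_\infty\le\frac12J^{-l-1}$. Iterating and using (5.2), we see that $(v(u),u)\in\Phi(B_\beta)$. In particular, $f(R^N)=Y_v$.

Now fix $u$. The same procedure yields successive words $\beta_l$ with $\|u-u_{\beta_l}\|_\infty\le\frac12J^{-l}$. Let $\xi$ be the common point of their balls, and put $x_0=(\xi,0)$. Then $f(x_0)=w$, and $f(B_{\beta_l}\times[-\delta,\delta])$ contains

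$$\{(h,u')\mid\|u'-u\|_\infty\le\tfrac14J^{-l},\ v(u')-\delta^2\le h\le v(u')\}.$$

So $f$ maps every neighbourhood of $x_0$ onto a neighbourhood of $w$ in $Y_v$. Let $\psi(w')$ be a point of $f^{-1}(w')$ nearest to $x_0$. Then $\psi$ is continuous at $w$.

The last assertion follows from $f(R^N)=Y_v$ on replacing each $\omega$ by $\psi\circ\omega$. ∎

**Theorem 5.2.** *For every $s\in\mathbb N$ there are $N\in\mathbb N$ and $f\in C^s(R^N,R^m)$ such that, with $X=R^N$, the set $E^0_q(f)$*

(i) *is infinite, if $m_1=1$;*

(ii) *has Hausdorff dimension $m_1-1$, if $2\le m_1\le q+1$;*

(iii) *equals $R^q$, if $m_1\ge q+2$.*

**Proof.** For $0<\gamma\le1$ put $\tau(r)=\gamma r\log(1+1/r)$ and $\tau(0)=0$. This function is continuous, strictly increasing and concave, hence subadditive. It satisfies $\tau(r)\le\min\{1,\sqrt r\}$, and $\tau(r)/r\to\infty$ as $r\downarrow0$.

Suppose that a non-empty set $G\subseteq R^n\times R^q$ satisfies

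$$\|a-a'\|\ge\tau(\|y-y'\|)\quad\text{whenever }(a,y),(a',y')\in G\text{ and }\|y-y'\|<1.\tag{5.3}$$

We first show that the projection of $G$ into $R^q$ is contained in $E_q^0(f)$ for a suitable $f$. Define, independently of $z$,

$$v(a,y)=\min\Big\{1,\ \inf_{(a',y')\in G}\big(\|a-a'\|+\tau(\|y-y'\|)\big)\Big\}.$$

This function satisfies the hypotheses of Proposition 5.1 for some $H$. Fix $(a^0,b)\in G$. Then

$$v(a,b)\le\|a-a^0\|,\tag{5.4}$$

$$v(a,y)\ge\tau(\|y-b\|)-\|a-a^0\|\qquad\text{if }\|y-b\|\le1/2.\tag{5.5}$$

The first inequality is immediate. For the second, let $(a',y')\in G$. If $\|y'-b\|\ge1$, then $\tau(\|y-y'\|)\ge\tau(\|y-b\|)$. Otherwise (5.3) and subadditivity give

$$\|a-a'\|+\tau(\|y-y'\|)\ge\tau(\|b-y'\|)+\tau(\|y-y'\|)-\|a-a^0\|\ge\tau(\|y-b\|)-\|a-a^0\|.$$

By (5.1) and (5.4), the point $w=(0,a^0,0,b)$ lies on the graph of $v$ and is a solution for the identity on $Y_v$.

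To see that $w$ is $q$-free, let $A:R^q\to R^m$ be linear and let $M>\|A\|$. If $A_y$ is invertible, put $\zeta(t)=A_yt$. Otherwise choose a unit vector $\nu$ orthogonal to the range of $A_y$, and put

$$\zeta(t)=A_yt+\tau^{-1}(2M\|t\|)\,\nu.$$

In both cases $\zeta$ is continuous near $0$, $\zeta(t)=A_yt+o(\|t\|)$, and $\tau(\|\zeta(t)\|)\ge2M\|t\|$ for small $t$. By (5.5),

$$v\big(a^0+A_at,\,b+\zeta(t)\big)\ge M\|t\|\ge A_ht.$$

Thus $\omega(t)=w+(A_ht,A_at,A_zt,\zeta(t))$ lies in $Y_v$ for small $t$, and $w$ is $q$-free. The map $f$ of Proposition 5.1 therefore has the asserted property.

It remains to choose $G$. For $n=0$ take $G=\mathbb Z^q$, which proves (i).

For $n\ge1$, let $\Sigma$ be the set of arrays $\eta=(\eta_{lj})$ of zeros and ones, with $1\le l\le n$ and $j\in\mathbb N$. Define $a:\Sigma\to[0,1]^n$ by

$$a_l(\eta)=\sum_{j\ge1}\eta_{lj}\,2^{-j}j^{-1}.$$

If $i$ is the first column in which $\eta$ and $\eta'$ differ, then

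$$\|a(\eta)-a(\eta')\|\ge2^{-i}\Big(\frac1i-\frac1{i+1}\Big)\ge2^{-i-1}i^{-2}.\tag{5.6}$$

We shall define $y:\Sigma\to R^q$ such that, for the same $i$,

$$\|y(\eta)-y(\eta')\|\le C\,2^{-i}i^{-3}.\tag{5.7}$$

We have $\tau(C2^{-i}i^{-3})\le\gamma C'2^{-i}i^{-2}$ with $C'$ independent of $i$ and $\gamma$. By (5.6), the set $G_0=\{(a(\eta),y(\eta))\mid\eta\in\Sigma\}$ will then satisfy (5.3) for small $\gamma$.

*Case $n\le q$.* Put $y_l(\eta)=\sum_j\eta_{lj}2^{-j}j^{-3}$ for $l\le n$, and $y_l(\eta)=0$ for $l>n$. Then (5.7) holds, and

$$\|y(\eta)-y(\eta')\|\ge2^{-i}\big(i^{-3}-(i+1)^{-3}\big)\ge\delta_i:=2^{-i}(i+1)^{-4}.$$

Let $\mu$ be the image under $y$ of the uniform product measure on $\Sigma$. If $\delta_{i+1}\le\operatorname{diam}S<\delta_i$, then all arrays mapped into $S$ agree in their first $i$ columns. Hence

$$\mu(S)\le2^{-ni}\le C_\alpha(\operatorname{diam}S)^\alpha\qquad\text{for each }\alpha\in(0,n).$$

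By the mass distribution principle [5: Section 4.1], $y(\Sigma)$ has Hausdorff dimension at least $n$. Taking $G=G_0$ and using Theorem 4.1 for the upper bound, we obtain (ii).

*Case $n>q$.* List the entries of $\eta$ column by column as $\theta_1,\theta_2,\dots$, and put

$$y_l(\eta)=\sum_{j\ge1}\theta_{(j-1)q+l}\,2^{-j}\qquad(l=1,\dots,q).$$

Then $y(\Sigma)=[0,1]^q$ and $\|y(\eta)-y(\eta')\|\le\sqrt q\,2^{-\lfloor n(i-1)/q\rfloor}$. Since $n>q$, this implies (5.7). Choose points $a^\kappa\in R^n$ $(\kappa\in\mathbb Z^q)$ at mutual distances at least $\sqrt n+1$, and let

$$G=\bigcup_{\kappa\in\mathbb Z^q}\big(G_0+(a^\kappa,\kappa)\big).$$

Points of different translates satisfy $\|a-a'\|\ge1$, so (5.3) persists. The projection of $G$ is $R^q$, which proves (iii). ∎

For $k<q$ we use a different mechanism: a $k$-parameter variation can be confined to a null set on which the value function is raised. For $j\in\mathbb N$ put

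$$\Gamma_j^k=\{y\in R^q\mid\text{at least }q-k\text{ coordinates of }y\text{ belong to }2^{-j}\mathbb Z\}.$$

**Proposition 5.3.** *Let $1\le k\le q-1$, and let $g:R^k\to R^q$ be affine. Then there are a continuous map $y:B^k_+(1/2)\to R^q$ with $y(0)=g(0)$ and positive integers $l(t)$, defined for $t\ne0$, such that $y(t)\in\Gamma^k_{l(t)}$ and, as $t\to0$,*

$$y(t)-g(t)=o(\|t\|),\qquad l(t)\to\infty,\qquad l(t)2^{-l(t)}/\|t\|\to\infty.$$

**Proof.** The numbers $r_j=\sqrt j\,2^{-j}$ decrease strictly from $1/2$ to $0$. For $t\in\Omega=B^k_+(1/2)\setminus\{0\}$, define $j(t)$ by $r_{j(t)+1}<\|t\|\le r_{j(t)}$, and put $l(t)=j(t)+1$.

Cover $\Omega$ by relatively open sets $W$ so small that

$$|j(t)-j(t')|\le1,\qquad\|g(t)-g(t')\|\le2^{-j(t)}\qquad(t,t'\in W).$$

Take $\mathcal U_1,\dots,\mathcal U_q$ from Proposition 2.2, and let $O_i$ be the union of $\mathcal U_i$. Every $t\in\Omega$ lies in at least $q-k$ of the sets $O_i$.

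Put $\delta_i(t)=\min\{1,\operatorname{dist}(t,\Omega\setminus O_i)\}$, with $\delta_i=1$ if $O_i=\Omega$. The $(q-k)$-th largest of these $q$ numbers is a positive continuous function $\delta(t)$. Hence $\chi_i=\min\{1,\delta_i/\delta\}$ is continuous and vanishes outside $O_i$. At each point at least $q-k$ of the $\chi_i$ equal $1$.

For each non-empty $U\in\mathcal U_i$, choose $t_U\in U$ and $c_{i,U}\in2^{-j(t_U)}\mathbb Z$ with $|c_{i,U}-g_i(t_U)|\le2^{-j(t_U)}$. For all $t\in U$ we then have

$$c_{i,U}\in2^{-l(t)}\mathbb Z,\qquad|c_{i,U}-g_i(t)|\le6\cdot2^{-l(t)}.$$

Define

$$y_i(t)=\begin{cases}g_i(t)+\chi_i(t)\big(c_{i,U}-g_i(t)\big)&\text{if }t\in U\in\mathcal U_i,\\ g_i(t)&\text{if }t\notin O_i.\end{cases}$$

This function is continuous on $O_i$. It is continuous at the other points of $\Omega$ because $|y_i-g_i|\le6\chi_i$. By construction, $y(t)\in\Gamma^k_{l(t)}$.

Finally, with $l=l(t)$ we have $r_l<\|t\|\le r_{l-1}\le2r_l$. Therefore

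$$\|y(t)-g(t)\|\le6\sqrt{q/l}\,\|t\|,\qquad l2^{-l}\ge\tfrac12\sqrt l\,\|t\|.$$

Since $l(t)\to\infty$, the remaining assertions follow, including continuity at $0$. ∎

**Theorem 5.4.** *Let $q\ge2$.*

(i) *For every $s\in\mathbb N$ there are $N\in\mathbb N$ and $f\in C^s(R^N,R^m)$ such that, with $X=R^N$, almost every $b\in R^q$ belongs to $E^0_{q-1}(f)$. If $m_1=1$, the value function of this problem is Hölder continuous with every exponent less than $1$.*

(ii) *Let $m_1=1$ and $1\le k\le q-2$. There is a closed set $X\subseteq R^m$ such that, for the identity map $f$ on $X$, almost every $b\in R^q$ belongs to $E_k^0(f)$, while the value function is continuous and belongs to $W^{1,q-k}_{\rm loc}(R^q)$.*

**Proof.** Let $1\le k\le q-1$. Suppose that $\varphi_j:R^q\to[0,j2^{-j}]$ are $\mathbb Z^q$-periodic Lipschitz functions such that

$$\varphi_j=j2^{-j}\ \text{ on }\Gamma^k_j,\qquad\sum_{j\ge1}\operatorname{meas}\{y\in[0,1]^q\mid\varphi_j(y)>0\}<\infty.\tag{5.8}$$

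Then $v=\sum_j\varphi_j$ is bounded and continuous. Regard it as a function of $u=(a,z,y)$, and consider the identity on $Y_v$. By (5.1), the point $w=(v(b),0,0,b)$ is a solution to $(\mathrm{WMOP})_b$ for every $b$. If $m_1=1$, the value function is $v$.

By the Borel–Cantelli lemma, for almost every $b$ there is $j_0$ with $\varphi_j(b)=0$ for all $j\ge j_0$. Fix such a $b$, and let $L$ be a Lipschitz constant of $\sum_{j<j_0}\varphi_j$. Since all $\varphi_j$ are non-negative,

$$v(y)-v(b)\ge j2^{-j}-L\|y-b\|\qquad(y\in\Gamma^k_j,\ j\ge j_0).\tag{5.9}$$

Given a linear map $A:R^k\to R^m$, apply Proposition 5.3 to $g(t)=b+A_yt$. Then $\|y(t)-b\|=O(\|t\|)$, and (5.9) yields

$$\frac{v(y(t))-v(b)}{\|t\|}\to\infty\qquad(t\to0).$$

Hence $\omega(t)=(v(b)+A_ht,A_at,A_zt,y(t))$ lies in $Y_v$ for small $t$. It is continuous and equals $w+At+o(\|t\|)$. Thus $w$ is $k$-free for almost every $b$. It remains to choose the $\varphi_j$.

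(i) Let $k=q-1$ and

$$\varphi_j(y)=j2^{-j}\max\{0,\ 1-j^22^j\operatorname{dist}(y,\Gamma^k_j)\}.$$

The $j$-th measure in (5.8) is at most $2q/j^2$. The Lipschitz constant of $\varphi_j$ is at most $j^3$. For $0<\alpha<1$ we get

$$|\varphi_j(y)-\varphi_j(y')|\le(j2^{-j})^{1-\alpha}j^{3\alpha}\|y-y'\|^\alpha.$$

The coefficients are summable, so $v$ is Hölder continuous with exponent $\alpha$. Proposition 5.1 now gives $f$.

(ii) Put $p=q-k\ge2$. For $0<\delta<1/2$ take the logarithmic cut-off

$$\varphi_j(y)=j2^{-j}\min\Big\{1,\ \max\Big\{0,\ \frac{\log\big(\delta/\operatorname{dist}(y,\Gamma^k_j)\big)}{\log(1/\delta)}\Big\}\Big\}.$$

It is Lipschitz, equals $j2^{-j}$ where the distance is at most $\delta^2$, and vanishes where the distance is at least $\delta$. Near $[0,1]^q$, the set $\Gamma_j^k$ is a finite union of planes of codimension $p$. Therefore

$$\int_{[0,1]^q}\|\nabla\varphi_j\|^p\,dy\le\frac{C_j}{(\log(1/\delta))^p}\int_{\delta^2}^{\delta}\frac{dr}{r}=C_j\big(\log(1/\delta)\big)^{1-p}.$$

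Choose $\delta=\delta_j$ so small that this integral is at most $2^{-jp}$ and the $j$-th measure in (5.8) is at most $2^{-j}$. Then $\sum_j\varphi_j$ converges uniformly and in $W^{1,p}_{\rm loc}(R^q)$. The set $X=Y_v$ has the required properties. ∎

Corollary 3.2 and Theorems 4.1, 5.2 and 5.4 together give the exact length needed for almost all right-hand sides.

**Corollary 5.5.** *Fix $q$, $K_1$ and $K_2$, where the closure of $K_1$ contains no line. The least $k\in\mathbb N$ such that $E_k(f)$ has Lebesgue measure zero for every problem on a second countable space is*

$$k=\begin{cases}q&\text{if }m_1\le q+1,\\ q+1&\text{if }m_1\ge q+2.\end{cases}$$

*For each fixed $s\in\mathbb N$, the answer is the same if only maps $f\in C^s(R^N,R^m)$, with $N$ arbitrary, are admitted.*
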